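# Limits of Sparse Block Projections with Diagonal Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse integer solver of Eberly, Giesbrecht, Giorgi, Storjohann and Villard uses a diagonal preconditioner and a block projection with $n$ non-zero entries. This construction was conjectured to give a non-singular block-Krylov matrix for every non-singular $n\times n$ input. We disprove this. With $s$ columns and $m=n/s$ Krylov steps, for every $m\ge3$ and every $s$ above an absolute constant, some permutation matrix loses a constant fraction of the rank, over every field and whatever values are chosen. With generic values the fraction lost never exceeds $1/\mathrm e$.

For any projection whose values are fixed in advance, we also determine the exact worst-case rank under a generic diagonal preconditioner. Over fields with at least $2m$ elements, it follows from the proof that a diagonal preconditioner and $n$ non-zero entries do suffice if their positions may depend on the input.

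## 1 Introduction

A basic task in exact linear algebra is to solve a non-singular system whose matrix $A$ is large but cheap to apply. Over a finite field this is done by Wiedemann's method [10], and over the integers by $p$-adic lifting [3]. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [4] combined the two ideas in a solver designed to use $\tilde O(n^{2.5})$ bit operations on sparse matrices with small entries.

Their method needs a preconditioner $R$ and an $n\times s$ block $v$, both cheap to apply, such that
$$[\,v\mid ARv\mid\cdots\mid(AR)^{m-1}v\,],\qquad m=n/s,$$
is non-singular. The cost above is obtained at $m=s=\sqrt n$. In their implementation $R$ is diagonal, and the columns of $v$ have disjoint supports of size $m$. They conjecture that this *structured projection* works for every non-singular $A$ and pose the problem as Question 2.2 of [4]. They also show that it can fail for $m=2$ if $R$ is omitted.

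The same authors later proved that suitable pairs exist over fields with more than $n(n+1)$ elements [5], which established the complexity bound. Their preconditioner contains two triangular Toeplitz factors. Diagonal scaling alone is shown to suffice when certain leading minors of $A$ are non-zero. To our knowledge the original question has remained open. Related rank problems occur in structural control theory [7, 9]. There all non-zero entries of the matrix are independent parameters, whereas here $A$ is arbitrary.

Our main contribution is a negative answer to the question, for every $m\ge3$ once $s$ exceeds an absolute constant. When $m$ and $s$ are both large, as at $m=s=\sqrt n$, some permutation matrices lose $(1/24-o(1))n$ of the rank. Others need $(3/2-o(1))m$ Krylov steps. These bounds hold for every choice of values in $R$ and $v$. In the other direction, generic values lose at most $n/\mathrm e$ and need at most $m(1+\ln s)$ steps. The worst-case loss therefore has order exactly $n$.

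The failure survives much denser preconditioners. Let $R$ be block diagonal with generic $b\times b$ blocks, where $b\mid m$. For odd $m$ and $s\ge4$, the structured projection works for all non-singular $A$ if and only if $b=m$.

We then determine what a generic diagonal preconditioner can achieve. For each block $v$ with fixed values, we give the exact worst-case rank after any number of steps. Such a block works for all non-singular $A$ precisely when every $s$ of its rows are independent. The proof also shows that $n$ non-zero entries suffice over any field with at least $2m$ elements, provided that they are placed according to $A$.

## 2 Block projections

Throughout, $\mathsf F$ is a field and $n=ms$. We use the following notation.

- $\mathcal K_t(B,v)=[\,v\mid Bv\mid\cdots\mid B^{t-1}v\,]$ for an $n\times s$ block $v$, and $\mathcal K=\mathcal K_m$.
- The *defect* is $\delta_t(B,v)=n-\operatorname{rank}\mathcal K_t(B,v)$.
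- $E_O$ is the span of the unit vectors $e_j$ with $j\in O\subseteq[n]$.
- The *strips* are $S_i=\{(i-1)m+1,\dots,im\}$ for $1\le i\le s$. A block $v$ is *structured* if its $i$th column $v_i$ lies in $E_{S_i}$ for each $i$.
- For $b\mid m$, a matrix is *$b$-diagonal* if it is block diagonal with $b\times b$ blocks. The index sets of these blocks are the *cells*.

A matrix of a given shape is *generic* if its free entries are independent indeterminates. Ranks are then taken over the field of rational functions. Specializing indeterminates cannot increase a rank.

As in [4], a triple $(R,u,v)$ is an *efficient block projection* for $A$ if $\mathcal K(AR,v)$ and $\mathcal K((AR)^T,u^T)$ are non-singular, and $R$, $u$, $u^T$, $v$ and $v^T$ can each be applied with $\tilde O(n)$ operations. Question 2.2 of [4] asks whether $\mathcal K(AR,v)$ is non-singular whenever $A$ is non-singular, $R$ is generic diagonal and $v$ is generic structured.

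A small case shows the obstruction.

**Example 2.1.** Let $m=3$ and $s=4$, and let $A$ be the matrix of the permutation
$$(1\;4)(2\;7)(3\;10)(5\;6)(8\;9)(11\;12).$$
Let $B=AR$ with $R=\operatorname{diag}(r_1,\dots,r_{12})$, and let $v$ be structured. The matrix $B^2$ is diagonal and acts as $r_jr_k$ on both coordinates of a transposition $(j\;k)$. Hence the vectors
$$(B^2-r_5r_6)v_2,\qquad(B^2-r_8r_9)v_3,\qquad(B^2-r_{11}r_{12})v_4$$
are multiples of $e_4$, $e_7$ and $e_{10}$. The vector $Bv_1$ also lies in $E_{\{4,7,10\}}$. Four independent combinations of the columns of $\mathcal K(B,v)$ thus lie in a space of dimension three, so $\mathcal K(B,v)$ is singular.

With strips as vertices and transpositions as edges, this is the familiar cubic graph with three bridges at one vertex and no perfect matching.

## 3 Failure of the structured projection

### 3.1 A counting lemma

Fix $b\mid m$ and $d\ge2$. We consider permutation matrices $A$ that map cells onto cells, with cells of three kinds.

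- *Shared* cells form $N$ cycles of $d$ cells each. Every shared cell has a *level* in $\mathbb Z/d\mathbb Z$, and $A$ raises the level by one. Each level therefore has $N$ cells.
- *Private* cells form cycles of $d$ cells, each cycle lying within one strip.
- *Idle* cells are fixed by $A$.

Let $c_i$ be the number of private cycles in $S_i$, and let $\Lambda_i$ be the set of levels of the shared cells in $S_i$.

**Lemma 3.1.** For every $b$-diagonal $R$, every structured $v$, every $t\ge m$ and every set $Z$ of levels,
$$\delta_t(AR,v)\ \ge\ Nb|Z|-\sum_{i=1}^s\#\{k:\ 0\le k<t-c_ibd,\ \ (\Lambda_i+k)\cap Z\ne\emptyset\}.\tag{1}$$

*Proof.* Let $B=AR$. On each cell of a private cycle, $B^d$ acts as a cyclic product of the same $d$ matrices of order $b$. These products have a common characteristic polynomial $\varphi$, so $\varphi(B^d)$ vanishes on the cycle. Let $\chi_i(x)$ be the product of the polynomials $\varphi(x^d)$ over the private cycles of $S_i$. It is a monic polynomial in $x^d$, of degree $c_ibd\le t$ in $x$.

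Invertible column operations replace $v_i,\dots,B^{t-1}v_i$ by
$$B^kv_i\quad(0\le k<c_ibd)\qquad\text{and}\qquad B^k\chi_i(B)v_i\quad(0\le k<t-c_ibd).$$
A column of the second kind vanishes on all private cells. Since $B^d$ preserves levels, its shared part is supported on the levels $\Lambda_i+k$.

Keep only the rows in private cells or in cells with level in $Z$. There are $\sum_ic_ibd+Nb|Z|$ such rows. The number of columns that do not vanish on them is at most $\sum_ic_ibd$ plus the sum in (1). The difference is a lower bound on the dimension of the left kernel. ∎

The proof holds over any field. It also allows the identity on the idle coordinates to be replaced by any non-singular matrix, so the failure is not confined to systems that are trivial to solve.

### 3.2 Diagonal and block diagonal preconditioners

Private cycles let us vary the number of strips that meet each level. The Krylov vectors are then spread unevenly over the levels.

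**Theorem 3.2.** Let $b\mid m$, and suppose that $1<d<m/b$ and $d\nmid m$. There is an $n\times n$ permutation matrix $A$ such that
$$\delta_m(AR,v)\ge\Big\lfloor\frac{s}{2d(d-1)}\Big\rfloor$$
over every field, for every $b$-diagonal $R$ and every structured $v$.

*Proof.* Each strip has $q=m/b$ cells. Since $q\mid m$, we have $d\nmid q$. Put $a=q\bmod d$ and $f=m\bmod d$. Then $1\le a,f\le d-1$ and $a+d\le q$.

Take $N=a(a+d)$ shared cycles. Distribute level $0$ among $a$ strips, giving $a+d$ cells to each. Distribute every other level among $a+d$ new strips, giving $a$ cells to each. In every strip the number of remaining cells is a multiple of $d$, and we arrange them in private cycles. The number of strips used is
$$a+(d-1)(a+d)=d(a+d-1)\le2d(d-1).$$

Let $\kappa(\ell)$ be the sum in (1) for $t=m$ and $Z=\{\ell\}$. The integer $m-c_ibd$ is the number of shared coordinates in $S_i$. Hence $\sum_\ell\kappa(\ell)=Nbd$.

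Moreover $m-c_ibd\equiv f\pmod d$. So, up to a term independent of $\ell$, the value $\kappa(\ell)$ is the number of strips whose level lies in $\{\ell-f+1,\dots,\ell\}$. This set contains $0$ when $\ell=0$ and does not when $\ell=f$. Therefore $\kappa(0)<\kappa(f)$.

Since $\kappa$ is not constant and has mean $Nb$, some level has $\kappa(\ell)<Nb$. Lemma 3.1 gives a defect of at least one. Defects add under direct sums along strips, so it remains to take as many copies as will fit and to pad with idle strips. ∎

There are two cases in which the projection does work. We use two known results to prove this.

- Rado's theorem [8]: one can choose linearly independent vectors, one from each member of a finite family of subspaces, if every $k$ members span a space of dimension at least $k$.
- Theorem 2.1 of [5], with the coordinates reordered: let $T_k$ consist of the first $k$ coordinates of every strip, and let $v_0$ be the structured block whose free entries are all $1$. If the principal minors of $C$ on $T_1,\dots,T_m$ are non-zero, then $\mathcal K(DCD,v_0)$ is non-singular for a generic diagonal $D$.

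**Proposition 3.3.** Suppose that $b=m$, or that $b=1$ and $m=2$. For every non-singular $A$, the matrix $\mathcal K(AR,v)$ is non-singular when $R$ is generic $b$-diagonal and $v$ is generic structured.

*Proof.* Fix $k\le m$. Consider the family with $k$ copies of each $AE_{S_i}$ and $m-k$ copies of each $E_{S_i}$. A subfamily that involves $p$ spaces of the first kind and $q$ of the second has at most $kp+(m-k)q\le m\max(p,q)$ members. Its span has dimension at least $m\max(p,q)$. By Rado's theorem there are subspaces $X_i,Y_i\subseteq E_{S_i}$, of dimensions $k$ and $m-k$, with
$$A(X_1+\dots+X_s)\oplus(Y_1+\dots+Y_s)=\mathsf F^n.\tag{2}$$

For $m=2$ and $k=1$, this shows that $[\,v\mid Av'\,]$ is non-singular for independent generic structured blocks $v$ and $v'$. The free entries of $v$ and $Rv$ are algebraically independent, which settles that case.

For $b=m$, let $G$ and $G'$ be generic $m$-diagonal matrices, and put $C=G^{-1}AG'$. The principal minor of $C$ on $T_k$ is non-zero exactly when $AG'E_{T_k}$ and $GE_{[n]\setminus T_k}$ are complementary. By (2) this holds for some specialization of $G$ and $G'$, so it holds generically. Thus $\mathcal K(DCD,v_0)$ is non-singular. Multiplying it on the left by $GD^{-1}$ gives
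$$\mathcal K\big(A\,G'D^2G^{-1},\ GD^{-1}v_0\big),$$
which is a specialization of the generic $\mathcal K(AR,v)$. ∎

Say that a block size $b\mid m$ is *sufficient* for $(m,s)$ if the conclusion of Proposition 3.3 holds.

**Corollary 3.4.** The following hold over every field.

1. The size $b=1$ is sufficient for all $s$ if and only if $m\le2$.
2. If $m$ is odd and $s\ge4$, the only sufficient size is $b=m$.
3. If $s\ge2(2+\log_2m)^2$, every sufficient size satisfies $b\ge m/(2+\log_2m)$.

*Proof.* The positive statements are Proposition 3.3. For the others apply Theorem 3.2, with $d=m-1$ in part 1 and $d=2$ in part 2. In part 3 let $d$ be the least positive integer not dividing $m$. Then
$$m\ge\operatorname{lcm}(1,\dots,d-1)\ge2^{d-2},$$
by [6] for $d\ge8$ and by inspection otherwise. Hence $d\le2+\log_2m$. ∎

### 3.3 The size of the defect

We return to diagonal $R$. Cycles of length comparable to $m$ give a much larger defect.

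**Theorem 3.5.** Let $\varepsilon>0$. If $m$ and $s$ are both sufficiently large, there are $n\times n$ permutation matrices $A$ and $A'$ such that, over every field and for every diagonal $R$ and structured $v$,

1. $\delta_m(AR,v)\ge(1/24-\varepsilon)n$;
2. $\delta_t(A'R,v)>0$ for all $t\le(3/2-\varepsilon)m$.

*Proof.* Take $b=1$. Let $d,f,z,N$ be positive integers, put $t=d+f$ and $L=z+f-1$, and assume that
$$L\le d<m\le t.$$
Call the levels $0,\dots,L-1$ *heavy* and the levels $L,\dots,d-1$ *light*.

List the $NL$ heavy coordinates in order of level and cut the list into runs of length $m$, one for each of $\lceil NL/m\rceil$ strips. Cut the light coordinates into runs of length $m-d$. Put each of these runs in a strip of its own, together with one private cycle. Complete short runs and unused strips with idle coordinates. This is possible if
$$\Big\lceil\frac{NL}m\Big\rceil+\Big\lceil\frac{N(d-L)}{m-d}\Big\rceil\le s.\tag{3}$$

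We apply Lemma 3.1 with $Z=\{f-1,\dots,L-1\}$, which has $z$ elements.

For a strip with a private cycle, $k$ ranges over $0,\dots,f-1$. Adding such a $k$ to a light level gives an integer between $L$ and $d+f-2$, whose residue modulo $d$ is outside $Z$. These strips contribute nothing to the sum in (1).

A run of heavy coordinates meets at most $w+1$ consecutive levels, where $w=\lceil m/N\rceil$. The values of $k$ counted for its strip therefore lie in at most $z+w$ residue classes. At most $z+w$ of them lie in $[0,d)$. Since $f\le d$, at most $\min(f,z+w)$ lie in $[d,d+f)$. The defect after $t$ steps is thus at least
$$Nz-\Big\lceil\frac{NL}m\Big\rceil\big(z+w+\min(f,z+w)\big).\tag{4}$$

In both choices below, $N$ is the largest integer allowed by (3), and asymptotics are as $\min(m,s)\to\infty$. In both we have $N\to\infty$, so $w=o(m)$.

For part 1 take $f=\lceil m/8\rceil$, $d=m-f$ and $z=\lceil13m/24\rceil$. Then $t=m$ and $L\sim2m/3$. The left side of (3) is $(2/3+5/3+o(1))N$, so $N\sim3s/7$. The bound (4) is
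$$Nm\Big(\frac{13}{24}-\frac23\cdot\frac23-o(1)\Big)=\Big(\frac1{24}-o(1)\Big)n.$$

For part 2 fix $0<\eta<\min(1/6,\varepsilon/3)$, and take
$$d=\lceil(1-\eta)m\rceil,\qquad f=\lceil(1/2-2\eta)m\rceil,\qquad z=\lceil\eta m\rceil.$$
Then $t\ge(3/2-3\eta)m$ and $L\sim(1/2-\eta)m$. The bound (4) is at least
$$Nz-2\Big\lceil\frac{NL}m\Big\rceil(z+w)=Nz\,(2\eta-o(1))>0.$$
Fewer steps can only increase the defect. ∎

**Corollary 3.6.** There are absolute constants $c>0$ and $s_0$ such that, for all $m\ge3$ and $s\ge s_0$, some permutation matrix $A$ has $\delta_m(AR,v)\ge cn$ over every field, for every diagonal $R$ and structured $v$.

*Proof.* Theorem 3.5 gives a defect of at least $n/25$ when $m,s\ge m_0$, for some constant $m_0$. For $3\le m<m_0$ and $s\ge2m_0^2$, Theorem 3.2 with $d=m-1$ gives a defect of at least $\lfloor s/(2m_0^2)\rfloor\ge n/(4m_0^3)$. ∎

## 4 The worst case for a fixed projection

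In this section $v\in\mathsf F^{n\times s}$ is arbitrary and $R$ is generic diagonal. For $H\subseteq[n]$, let $\rho(H)$ be the rank of the rows of $v$ indexed by $H$. A *peeling* of $v$ is a chain
$$[n]=H_0\supseteq H_1\supseteq\cdots,\qquad|H_{k+1}|=|H_k|-\rho(H_k).$$
Only the number of rows removed at each step is prescribed. Let $h_t(v)$ be the largest value of $|H_t|$ over all peelings.

For a chain $\emptyset=O_0\subseteq O_1\subseteq\cdots$ we write $W_k=\operatorname{im}v+E_{O_{k-1}}$, so that
$$\dim W_k=|O_{k-1}|+\rho([n]\setminus O_{k-1}).$$
The complements of the $O_k$ form a peeling exactly when $|O_k|=\dim W_k$ for all $k\ge1$.

The next proof sets diagonal entries to zero in stages. This device comes from the proof of [5, Theorem 2.1], where the sets $O_k$ are fixed in advance. We will choose them according to the matrix, which removes the hypothesis on its minors.

**Lemma 4.1.** Let $C\in\mathsf F^{n\times n}$. Suppose that, for $1\le k<t$, the coordinate projection maps $CW_k$ onto $E_{O_k}$. Then $\operatorname{rank}\mathcal K_t(RC,v)\ge\dim W_t$.

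*Proof.* Let $R_k$ be $R$ with the entries outside $O_k$ set to zero. We show by induction on $k\le t$ that the columns of $\mathcal K_k(R_{k-1}C,v)$ span $W_k$ over the field of rational functions. This is clear for $k=1$.

Assume it for some $k<t$. By hypothesis, the rows of $C\,\mathcal K_k(R_{k-1}C,v)$ indexed by $O_k$ are independent. Since $R_{k-1}$ is a specialization of $R_k$, the same rows of $C\,\mathcal K_k(R_kC,v)$ are independent. The columns of $R_kC\,\mathcal K_k(R_kC,v)$ therefore span $E_{O_k}$. Hence those of
$$\mathcal K_{k+1}(R_kC,v)=[\,v\mid R_kC\,\mathcal K_k(R_kC,v)\,]$$
span $W_{k+1}$. The lemma follows because $R_{t-1}$ is a specialization of $R$. ∎

**Theorem 4.2.** For every $v\in\mathsf F^{n\times s}$ and $t\ge1$,
$$\max_A\delta_t(AR,v)=\max_C\delta_t(RC,v)=h_t(v),$$
where $A$ and $C$ range over the non-singular matrices in $\mathsf F^{n\times n}$ and $R$ is generic diagonal.

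*Proof.* The matrix $(AR)^{1-t}\mathcal K_t(AR,v)$ is $\mathcal K_t(R^{-1}A^{-1},v)$ with its blocks in reverse order. Since $R^{-1}$ is also generic diagonal, the first equality follows with $C=A^{-1}$.

For the upper bound fix $C$. We construct sets $O_k$ such that the coordinates in $O_k$ form a basis of the linear forms on $CW_k$. Suppose that $O_{k-1}$ has been chosen. Its coordinates are independent on $CW_k$, trivially if $k=1$ and because $W_k\supseteq W_{k-1}$ otherwise. Extend them to a basis consisting of coordinates, and call it $O_k$. Then $|O_k|=\dim W_k$, so the complements form a peeling. Lemma 4.1 gives
$$\delta_t(RC,v)\le n-|O_t|\le h_t(v).$$

For the lower bound take any peeling, and let $O_k=[n]\setminus H_k$. The two chains
$$W_1\subseteq\dots\subseteq W_t\qquad\text{and}\qquad E_{O_1}\subseteq\dots\subseteq E_{O_t}$$
have the same dimensions. So there is a non-singular $C$ with $CW_k=E_{O_k}$ for all $k\le t$. As $R$ is diagonal, $RC\,W_k\subseteq E_{O_k}\subseteq W_{k+1}$. All columns of $\mathcal K_t(RC,v)$ therefore lie in $W_t$, and $\delta_t(RC,v)\ge|H_t|$. ∎

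**Corollary 4.3.** For a fixed $v\in\mathsf F^{n\times s}$ and generic diagonal $R$, the matrix $\mathcal K(AR,v)$ is non-singular for all non-singular $A$ if and only if every $s$ rows of $v$ are independent. Such a block has at least $s(n-s+1)$ non-zero entries.

*Proof.* If every $s$ rows are independent, each of the first $m$ steps of a peeling removes $s$ rows, so $h_m(v)=0$.

Suppose that a set $H$ of $s$ rows is dependent. No step removes more than $s$ rows, so some peeling has $H\subseteq H_{m-1}$. Either $|H_{m-1}|>s$, or $H_{m-1}=H$ and $\rho(H)<s$. In both cases $H_m\ne\emptyset$.

For the last statement, a column with $s$ zeros gives $s$ dependent rows. ∎

**Corollary 4.4.** Let $m\ge2$, and let $v$ be structured with all $n$ free entries non-zero. Then $h_t=h_t(v)$ satisfies
$$h_0=n,\qquad h_{t+1}=h_t-\lceil h_t/m\rceil.$$
Consequently $h_m\le n/\mathrm e$, and $h_m/n\to1/\mathrm e$ as $\min(m,s)\to\infty$. The least $T$ with $h_T=0$ satisfies
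$$(m-1)\ln(s+1)\le T\le m(1+\ln s).$$

*Proof.* Here $\rho(H)$ is the number of strips that meet $H$. It is at least $\lceil|H|/m\rceil$, with equality for initial segments of $[n]$. The map $h\mapsto h-\lceil h/m\rceil$ is non-decreasing on the integers, so peeling through initial segments is extremal. This proves the recurrence.

From $h/m\le\lceil h/m\rceil\le(h+m-1)/m$ we obtain
$$(n+m-1)(1-1/m)^t-(m-1)\le h_t\le n(1-1/m)^t.$$
The claims about $h_m$ follow. At $t=T$ we get $(1-1/m)^T\le1/(s+1)$, and hence $T\ge(m-1)\ln(s+1)$.

For the upper bound, give row $j$ the weight $1/\lceil j/m\rceil$. Each of the first $T$ steps of the extremal peeling removes weight at least one. The total weight is $m(1+1/2+\dots+1/s)\le m(1+\ln s)$. ∎

The matrices attaining these bounds depend on the values in $v$. The upper bounds, however, also apply to a generic structured $v$, by working over the field generated by its entries. Thus, for every non-singular $A$, generic diagonal $R$ and generic structured $v$,
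$$\delta_m(AR,v)\le n/\mathrm e\qquad\text{and}\qquad\delta_t(AR,v)=0\ \text{ for }t\ge m(1+\ln s).$$

## 5 Efficient projections with a diagonal preconditioner

The counterexamples can be avoided by changing the projection while keeping $R$ diagonal.

**Theorem 5.1.** Let $A\in\mathsf F^{n\times n}$ be non-singular.

1. Suppose that $|\mathsf F|\ge n$, and let $g$ be an $n\times s$ Vandermonde matrix on distinct points. Draw the entries of a diagonal matrix $R$ uniformly and independently from a finite set $\Sigma\subseteq\mathsf F\setminus\{0\}$. Then $(R,g^T,g)$ is an efficient block projection for $A$ with probability at least $1-n(m-1)/|\Sigma|$.
2. Suppose that $|\mathsf F|\ge2m$. Then $A$ has an efficient block projection $(R,u,v)$ in which $R$ is non-singular and diagonal, and $u$ and $v$ have at most $n$ non-zero entries each.

*Proof.* In part 1, every $s$ rows of $g$ are independent, so $h_m(g)=0$. By Theorem 4.2, $\det\mathcal K(AR,g)$ and $\det\mathcal K(RA^T,g)$ are non-zero polynomials in the entries of $R$. Each has degree $n(m-1)/2$, and the Schwartz–Zippel lemma gives the probability bound. Products by $g$ and $g^T$ cost $\tilde O(n)$ operations, by multipoint evaluation and its transpose [1].

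For part 2, let $C$ be non-singular and let $g$ be a generic dense $n\times s$ block. Write $I_O$ for the columns of the identity indexed by $O$. The proof of Theorem 4.2 gives nested sets $O_k$ of size $ks$ such that, for $1\le k\le m$, the minor $\Delta_k$ on the rows $O_k$ of $C\,[\,g\mid I_{O_{k-1}}\,]$ is non-zero.

Each $\Delta_k$ is linear in every column of $g$, so each of its monomials involves $s$ entries of $g$. Choose one monomial from each $\Delta_k$, and set to zero all entries of $g$ that occur in none of the chosen monomials. At most $ms=n$ indeterminates remain, and every $\Delta_k$ is still non-zero. In particular $\dim W_m=n$ for the new block. By Lemma 4.1, its Krylov matrix for $RC$ is non-singular.

Take $C=A^T$ to obtain $u^T$. Take $C=A^{-1}$ and reverse the blocks, as in Theorem 4.2, to obtain $v$. With separate indeterminates in $u$ and $v$, the polynomial
$$P=\det\mathcal K(AR,v)\cdot\det\mathcal K(RA^T,u^T)$$
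is non-zero.

It remains to bound the degree of $P$ in each variable. Consider the linear map of order $mn$ given by
$$(z_1,\dots,z_{m-1},y_0,\dots,y_{m-1})\mapsto(Bz_k+vy_k-z_{k+1})_{0\le k<m},$$
where $z_k\in\mathsf F^n$, $y_k\in\mathsf F^s$ and $z_0=z_m=0$. Eliminating the $z_k$ shows that its determinant is $\pm\det\mathcal K(B,v)$.

In the matrix of this map, an entry of $v$ occurs in $m$ positions. An entry of $R$ occurs linearly in $m-1$ columns if $B=AR$, and in $m-1$ rows if $B=RA^T$. So $P$ has degree at most $m$ in each entry of $u$ and $v$, and at most $2m-2$ in each entry of $R$. Since $|\mathsf F|>m$ and $|\mathsf F\setminus\{0\}|>2m-2$, there is a point over $\mathsf F$ at which $R$ is non-singular and $P\ne0$. ∎

Part 2 is an existence statement, and we do not claim a fast way to find the positions. Its parameters leave little room for improvement.

**Corollary 5.2.** In Theorem 5.1(2), the number $n$ of non-zero entries cannot be reduced, and the conclusion can fail when $|\mathsf F|\le m$. If $m\ge3$ and $s\ge s_0$, the positions of the $n$ entries cannot be chosen independently of $A$.

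*Proof.* Take $A=I$. A zero row of $v$ gives a zero row of $\mathcal K(R,v)$, so $n$ entries are needed. The rank of $\mathcal K(R,v)$ is at most $s$ times the number of distinct diagonal entries of $R$, so $\mathsf F$ must have at least $m$ non-zero elements.

Each column of $v$ also needs at least $m$ non-zero entries. A pattern of $n$ positions that works for $A=I$ is therefore the structured pattern, up to a permutation of the rows. Corollary 3.6, conjugated by that permutation, gives a matrix on which it fails. ∎

## Concluding remarks

Generic diagonal scaling is a standard way to make a non-singular matrix cyclic [2]. Our examples show that it does not make the structured projection of [4] reliable: for $m\ge3$ and $s\ge s_0$ the worst-case defect is $\Theta(n)$. The complexity bound established in [5] is unaffected, and Theorem 5.1 supplies the required projections with a purely diagonal preconditioner.

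For projections with fixed values, Theorem 4.2 settles the worst case exactly. For the generic structured projection two gaps remain when $m$ and $s$ are large. The worst-case defect lies between $(1/24-o(1))n$ and $n/\mathrm e$, and the number of steps needed lies between $(3/2-o(1))m$ and $m(1+\ln s)$. We have also not decided the original question for $s=2$ and $s=3$ when $m\ge3$.

## References

1. A. Bostan, G. Lecerf and É. Schost. Tellegen's principle into practice. *Proc. ISSAC*, 2003.
2. L. Chen, W. Eberly, E. Kaltofen, B. D. Saunders, W. J. Turner and G. Villard. Efficient matrix preconditioners for black box linear algebra. *Linear Algebra Appl.* 343/344, 2002.
3. J. D. Dixon. Exact solution of linear equations using $p$-adic expansions. *Numer. Math.* 40, 1982.
4. W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Solving sparse integer linear systems. arXiv:cs/0603082, 2006.
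5. W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. *Proc. ISSAC*, 2007. arXiv:cs/0701188.
6. M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly* 89, 1982.
7. S. Poljak. On the gap between the structural controllability of time-varying and time-invariant systems. *IEEE Trans. Automat. Control* 37, 1992.
8. R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.
9. G. Ramos, A. P. Aguiar and S. Pequito. Structural systems theory: an overview of the last 15 years. arXiv:2008.11223, 2020.
10. D. H. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inform. Theory* 32, 1986.
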